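# The Value of Device Logs: Minimax Regret for Warm-Started Multiuser Collaborative Edge Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiuser collaborative edge inference, devices learn online where to split a deep neural network (DNN) between themselves and a shared server. Wu et al. model this task as an asynchronous linear bandit with device groups and offline logs. They prove regret $\widetilde O(d_b\sqrt T+\sum_k d_f\sqrt{N_k})$ in the absence of informative logs, for heterogeneity $\epsilon=1/(M\sqrt T)$. Their bound credits the logs only through one minimum eigenvalue per group. We determine the minimax regret of this model for every feature set, every collection of device logs and every level of latency heterogeneity, up to logarithmic factors and an additive term bounded independently of $T$. One asynchronous algorithm attains this regret with no more server contacts, in expectation and up to logarithms, than their algorithm. The lower bound holds even for centralized learners that know the arrival order. Without logs, both terms of the earlier bound shrink by the square root of the dimension. With partial logs, the front-end term can shrink by a factor $d_f$. We also show that it matters which device recorded which sample: two instances with the same pooled Gram matrix have minimax regret $\widetilde O(d_f)$ and $\Omega(\sqrt{d_fT})$.

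## I. Introduction

A mobile device can shorten DNN inference by running the first layers itself and sending the intermediate output to an edge server [2]. The best partition point depends on processor speeds and link quality, which are seldom known. Latency is close to linear in a few features of the partition point, so the choice can be learned as a linear bandit [3].

Wu, Zhang, Lin, Xu and Liu [1] extend this approach to $M$ devices of $K$ types. All devices share a back-end parameter of dimension $d_b$. Devices of one type have front-end parameters of dimension $d_f$ that lie within $\epsilon$ of each other. Each device also brings a log of early-exit runs. Their algorithm, FedLinUCB-DW, pools the logs within each type, and their main theorem bounds its regret for $\epsilon=1/(M\sqrt T)$. They give no lower bound.

This leaves open how much the logs are worth. A log may miss some feature directions, and it is biased for every device except its owner. These two effects interact, because combining logs that cover different directions can magnify their biases. This paper settles the question. Its contributions are as follows.

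1. We define a complexity measure that depends on the features and on each device's log separately. We give an asynchronous algorithm, FedPrice, whose regret is bounded by this measure for every $\epsilon$ (Theorem 1).
2. We prove a matching lower bound for every feature set and every collection of logs (Theorem 2).
3. We give closed-form bounds on the measure (Proposition 1), from which the improvement over [1] can be read off. We also show that no formula in the pooled Gram matrix is tight in general.

**Notations.** We write $\|x\|_V^2=x^\top Vx$, and $V^+$ for the pseudoinverse. For a distribution $\pi$ on a finite set, $\langle\pi,c\rangle=\sum_p\pi(p)c(p)$. The letter $C$ and the symbol $\lesssim$ refer to universal constants. The notation $\widetilde O$ hides powers of logarithms of $M$, $T$, $d_f$, $1/\delta$ and the number of partition points.

## II. Related Work

| | Learners | Offline data | Matching lower bound |
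|---|---|---|---|
| [1] | many, asynchronous | one log per device | none |
| [5] | many, synchronous | none | worst-case features, small or large $\epsilon$ |
| [7] | one | one biased log | unstructured arms |
| [8], [9] | one | one unbiased log | particular action sets and coverage |
| [10]–[12] | one | one biased log | particular instances |
| This paper | many, asynchronous | one log per device | every feature set and all logs |

*Table I. Scope of the closest regret guarantees.*

**Distributed Linear Bandits.** He et al. [4] introduced FedLinUCB, on which [1] builds. Do et al. [5] and Sessa et al. [6] study agents with nearby parameters but no offline data. Like [5], we pool first and let the agents learn separately afterwards.

**Bandits with Offline Data.** Cheung and Lyu [7] obtain tight bounds for unstructured arms with a known bias bound. For linear bandits with an unbiased log, Vijayan et al. [8] combine elimination with optimal design. Their bound is tight for well-explored and for poorly explored logs. Chandak et al. [9] sharpen the rates under partial coverage and match them on the Euclidean ball. Biased logs in linear models are treated in [10]–[12]. Each of these works has one learner and one log.

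**Techniques.** Several of our tools come from earlier work.

- The link between moduli of continuity and linear estimators is due to Donoho [13].
- Robust importance-weighted estimation and the effective dimension of a design are used in [14]. Ma and Scarlett [15] derive general lower bounds from regularized D-optimal designs.
- Designs that charge each action its estimated gap appear in [16]. Our complexity measure resembles the decision-estimation coefficient [17].
- The reweighting in the proof of Proposition 1 follows [18].
- Keeping separate data for each accuracy level goes back to Auer [19], and [8] does so for offline data. We handle samples that have not yet been uploaded as in [4].

## III. Problem Formulation

### A. Asynchronous Linear Bandits with Device Groups and Offline Logs

Each point $p$ of a finite set $\mathcal P$ has features $x^f_p\in\mathbb R^{d_f}$ and $x^b_p\in\mathbb R^{d_b}$. The devices form known groups $\mathcal G_1,\dots,\mathcal G_K$ of sizes $M_k$. The horizon $T\ge2$ is known. In round $t$, one device $m_t$ chooses $p_t$ and observes
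$$\ell^f_t=\langle\theta^f_{m_t},x^f_{p_t}\rangle+\eta^f_t,\qquad \ell^b_t=\langle\theta^b,x^b_{p_t}\rangle+\eta^b_t .$$
It may then contact the server, and no other device may. Device $m$ is active in $T_m$ rounds and group $k$ in $N_k$ rounds. The algorithm does not know these counts. Put
$$f^\theta_m(p)=\langle\theta^f_m,x^f_p\rangle+\langle\theta^b,x^b_p\rangle,\qquad \Delta^\theta_m=f^\theta_m-\min_p f^\theta_m(p),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Delta^\theta_{m_t}(p_t).$$

Each device $m$ holds a log of records $(\tilde x_\tau,\tilde\ell_\tau)$, where $\tilde x_\tau\in\{x^f_p\}$ and $\tilde\ell_\tau=\langle\theta^f_m,\tilde x_\tau\rangle+\tilde\eta_\tau$. Its Gram matrix is $V_m=\sum_\tau\tilde x_\tau\tilde x_\tau^\top$. Group $k$ has $\bar n_k$ records and pooled matrix $\bar V_k=\sum_{m\in\mathcal G_k}V_m$. Logs may differ in size or be empty.

After rescaling features and latencies, all features and parameters have Euclidean norm at most one, and the noise level is at most one. We scale so that $\max_p\|x^b_p\|=1$, unless the back end is *absent*, meaning that all $x^b_p$ vanish. Full offloading has $x^f_p=0$, and purely local inference has $x^b_p=0$. Only the lower bounds use these two points.

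**Assumption 1.** The logged features are fixed, and the $\tilde\eta_\tau$ are independent and 1-sub-Gaussian. The environment chooses $m_t$ from the online history $(m_s,p_s,\ell^f_s,\ell^b_s)_{s<t}$. It chooses the noise law from this history and $(m_t,p_t)$, so that $\eta^f_t$ and $\eta^b_t$ are each conditionally 1-sub-Gaussian.

The environment is *oblivious* if the schedule $(m_t)$ is fixed in advance and the noise vectors $\xi_t=(\eta^f_{t,p},\eta^b_{t,p})_{p\in\mathcal P}$ are independent across rounds. The schedule remains arbitrary and unknown.

**Assumption 2.** For a known $\epsilon\ge0$, devices in the same group satisfy $\|\theta^f_m-\theta^f_{m'}\|_*\le\epsilon$. Here $\|\cdot\|_*$ is either the Euclidean norm, as in [1], or the *latency seminorm* $\|u\|_{\mathcal P}=\max_p|\langle u,x^f_p\rangle|$.

The second choice is the weaker assumption. It says that devices of one type have latencies within $\epsilon$ at every partition point.

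Let $\Theta_k$ be the set of tuples $g=(g_m)_{m\in\mathcal G_k}$ with $\|g_m\|\le1$ and $\|g_m-g_{m'}\|_*\le\epsilon$. Let $\Theta$ be the product of the $\Theta_k$ with the unit ball for $\theta^b$. These sets are compact, convex and symmetric.

### B. The Complexity of an Instance

For a distribution $\pi$ on $\mathcal P$, let $\Sigma(\pi)=\sum_p\pi(p)x^f_p(x^f_p)^\top$. The dimension left to learn in $n$ rounds, given a Gram matrix $V$, is
$$D^f(V,n)=\max_\pi\operatorname{tr}\big[n\Sigma(\pi)\,(I+V+n\Sigma(\pi))^{-1}\big].$$
Define $D^b(n)$ in the same way from the back-end features, with $V=0$. Then $1/2\le D^b(T)\le d_b$ unless the back end is absent.

For $m\in\mathcal G_k$, define
$$\omega_m(z;n,\pi)=\max\Big\{\langle g_m,z\rangle:\ g\in\Theta_k,\ \sum_{m'\in\mathcal G_k}\|g_{m'}\|^2_{V_{m'}}+n\|g_m\|^2_{\Sigma(\pi)}\le1\Big\}.\tag{1}$$
This is the largest change in direction $z$ that escapes both the group's logs and $n$ samples that device $m$ draws from $\pi$. For a gap vector $\Delta\ge0$ with $\min_p\Delta(p)=0$, let
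$$r_m(n,\Delta)=\inf_\pi\Big\{\langle\pi,\Delta\rangle+\max_{p,q}\big[\omega_m(x^f_p-x^f_q;n,\pi)-\Delta(p)-\Delta(q)\big]\Big\}.\tag{2}$$
The first term is the cost of a design. The second is the remaining uncertainty in excess of the gaps. Both are nonnegative. The regret is governed by
$$\Phi^b=\sqrt{TD^b(T)},\qquad \Phi^f=\sup_{\theta\in\Theta}\sum_{k=1}^KN_k\max_{m\in\mathcal G_k}r_m(N_k,\Delta^\theta_m),$$
$$\Phi^h=\sum_{m=1}^M\min\Big\{\epsilon T_m,\ \sqrt{T_mD^f(V_m,T_m)}\Big\}.$$
These are the costs of learning the back end, each group's front end, and each device's deviation from its group.

## IV. Algorithm

### A. FedLinUCB-DW and Its Limitations

Take unit ridge parameters and communication thresholds $M^{-2}$, and let $\rho_k=\lambda_{\min}(\bar V_k)$. For $\epsilon=1/(M\sqrt T)$, Theorem 1 of [1] gives
$$\mathrm{Reg}(T)=\widetilde O\Big(d_b\sqrt T+\sum_k\big(\sqrt{d_f}+\epsilon\sqrt{\bar n_k}\big)\min\Big\{\sqrt{d_fN_k},\frac{N_k}{\sqrt{1+\rho_k}}\Big\}\Big).\tag{3}$$
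This guarantee has three limitations.

- **Partial logs earn no credit.** If no early exit reaches some layer type, then $\rho_k=0$, however long the logs are.
- **Pooling forgets who recorded a sample.** The bias cannot be controlled record by record, and devices never learn their own deviations.
- **The confidence radii grow with the dimension.** This is wasteful when there are few partition points.

### B. Federated Elimination with Priced Exploration

FedPrice uses the parameters
$$J=\lceil\log_2T\rceil,\quad \iota=\ln(13MTd_f/\delta),\quad \Lambda=\iota+\ln|\mathcal P|,\quad \gamma=(1+\ln(1+T))D^b(T),$$
$$\mu_j=2^{-j},\qquad w_j=\frac{\mu_j}{224\sqrt\Lambda},\qquad v_j=\frac{\mu_j}{16\beta}.$$
We take $\beta=3\sqrt\Lambda$ for oblivious environments and $\beta=5\sqrt{\gamma+\Lambda}$ in general.

**Teams and levels.** Devices pass through levels $j=0,\dots,J$ in teams. If $\mu_j\ge16\epsilon$, level $j$ is *pooled* and its teams are the groups. Otherwise it is *solo* and its teams are single devices. A team has an active set $A$, initially $\mathcal P$, and prices $c:\mathcal P\to[0,1]$, initially zero. When a group splits, each device inherits $A$ and $c$.

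**Warm start.** Before round one, the server collects the logs. It assigns each record independently and uniformly to one of the folds $0,\dots,J-1$. For a team $H$ at level $j$, define $\hat\omega_m$ by (1), keeping only the fold-$j$ records of the members of $H$.

When $H$ enters level $j<J$, the server fixes $q^\circ\in A$ and sets $z_q=x^f_q-x^f_{q^\circ}$. It finds the least integer $n\ge1$ for which every $m\in H$ has a design $\pi_m$ on $\mathcal P$ with
$$\langle\pi_m,c\rangle\le2\mu_j,\qquad \max_{q\in A}\hat\omega_m(z_q;n,\pi_m)\le w_j.\tag{4}$$
Eliminated points may thus be played again, at their price. For each $m\in H$ and $q\in A$, Lemma 3 supplies weights $a_{m,q}$ on the team's fold-$j$ records and a function $h_{m,q}$ on $\mathcal P$. This *plan* does not use the latencies in fold $j$.

Each design would suffice if its device played all $n$ rounds alone. Averaging the devices' estimators therefore works for any mixture of arrivals.

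**Front-end jobs.** In each round of such a job, device $m$ draws $p_t\sim\pi_m$ and computes
$$X_t(q)=\operatorname{clip}_{[-1,1]}\Big(\frac{\sqrt\Lambda\,h_{m,q}(p_t)\,\ell^f_t}{nw_j}\Big),\qquad q\in A.$$
The *load* of the round is $1/n+\max_qX_t(q)^2/\Lambda$. The job ends when its total load reaches $|H|^{-2}$. The device then uploads its number of rounds and the sums of the $X_t(q)$. As soon as the set $U$ of uploaded rounds for this team and level has $|U|\ge n$, the server *freezes*
$$\widehat F(q)=\frac1{|U|}\sum_{t\in U}\Big[\langle a_{m_t,q},\tilde\ell\rangle+\frac{nw_j}{\sqrt\Lambda}X_t(q)\Big].\tag{5}$$
It discards later front-end uploads for this team and level.

**Back-end jobs.** For each level, the server keeps ridge statistics shared by all teams. These are $\Sigma_j=I+\sum x^b_{p_t}(x^b_{p_t})^\top$ and $b_j=\sum\ell^b_tx^b_{p_t}$, summed over the uploaded back-end jobs of level $j$. A back-end job for $p$ plays $p$ for $\lceil1/(M^2u)\rceil$ rounds, where $u=\|x^b_p\|^2_{\Sigma_j^{-1}}$ at the time of issue.

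Every device receives a front-end job of level $0$ before round one. After that, it contacts the server only in a round in which it finishes a job.

**Algorithm 1: FedPrice, server routine when device $m$ finishes a job**

1. Record the upload at the level of the finished job. Let $H$ be the current team of $m$, and let $j$ be its level.
2. If $j=J$, tell $m$ to play a point of $A$ in all its remaining rounds, and return.
3. If $\widehat F$ is not frozen, give $m$ a front-end job of level $j$, and return.
4. If some $p\in A$ has $\|x^b_p\|_{\Sigma_j^{-1}}>v_j$, give $m$ a back-end job of level $j$ for $p$, and return.
5. Set $\hat f(q)=\widehat F(q)+\langle\Sigma_j^{-1}b_j,x^b_q\rangle$ for $q\in A$. Remove from $A$ every $q$ with $\hat f(q)>\min_A\hat f+\mu_j$, and set its price to $c(q)=\mu_j$.
6. Move $H$ to level $j+1$, splitting it if that level is solo. Compute the new plans, and repeat from step 2 with the new team and level of $m$.

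### C. Theoretical Performance Guarantee

Define the additive term
$$B=M\big(1+D^b(T)\big)+\sum_{k:\ \epsilon^2M_kd_f>1}d_f^{3/2}\sqrt{M_k}\ \le\ M(1+d_b)+d_f^{3/2}\sqrt{KM}.$$

**Theorem 1.** Under Assumptions 1 and 2, in an oblivious environment, FedPrice satisfies
$$\mathrm{Reg}(T)\le C\iota^2\sqrt\Lambda\,\big(1+\Phi^b+\Phi^f+\Phi^h\big)+C\Lambda B$$
with probability at least $1-\delta$. In a general environment, the same holds with $D^b(T)\sqrt T$ in place of $\Phi^b$, and with $\Phi^f,\Phi^h$ evaluated at the realized counts.

For the lower bound, let all noise variables be independent standard Gaussians. Fix $N_1,\dots,N_K$ and put
$$R^*=\max_{\text{schedule}}\ \inf_{\text{learner}}\ \sup_{\theta\in\Theta}\mathbb E\,\mathrm{Reg}(T),\qquad \Phi^*=\Phi^b+\Phi^f+\max_{\text{schedule}}\Phi^h .$$
Both maxima range over the schedules with these group counts. The learner knows the schedule and sees all data immediately.

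**Theorem 2.** For every feature set, all logs and every $\epsilon$, we have $R^*\ge\max\{\Phi^b,\Phi^f\}/24$. For the latency seminorm, we also have $R^*\ge\max_{\text{schedule}}\Phi^h/24$. Consequently,
$$\Phi^*/C\le R^*\le\widetilde O(\Phi^*+B)\tag{6}$$
for the latency seminorm and every $\epsilon\ge0$. For the Euclidean norm, (6) holds whenever $\epsilon\le T^{-1/2}$ and the back end is present.

The Euclidean range includes the value of $\epsilon$ in [1]. When the back end is present, $\Phi^*\ge\sqrt{T/2}$, so $B$ can be dropped once $T\ge B^2$.

**Proposition 1.** For $m\in\mathcal G_k$, $n\ge1$ and every gap vector $\Delta$,
$$r_m(n,0)\ge\frac12\sqrt{\frac{D^f(\bar V_k,n)}{n}},\qquad r_m(n,\Delta)\le5\sqrt{\frac1n\,D^f\Big(V_m+\frac{\bar V_k}{1+\epsilon^2\bar n_k},\,n\Big)}.$$
The function $D^f$ is nonincreasing in $V$, and $D^f(V/s,n)\le sD^f(V,n)$ for $s\ge1$. If $\lambda_1\le\dots\le\lambda_{d_f}$ are the eigenvalues of $V$ and $\lambda_{d_f+1}=\infty$, then
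$$D^f(V,n)\le\min_{0\le i\le d_f}\Big\{i+\frac n{1+\lambda_{i+1}}\Big\}.\tag{7}$$

In particular, if $\epsilon^2\bar n_k\le1$ for all $k$, then $\Phi^f$ equals $\sum_k\sqrt{N_kD^f(\bar V_k,N_k)}$ up to a constant factor.

**Case study 1: comparison with (3).** Let $\epsilon=1/(M\sqrt T)$ and $T\ge d_f$. Then $\Phi^h\le\sqrt T$ and $B\le M(1+d_b)$. The detailed bound in the appendix of [1] has an additive term of at least this order. In an oblivious environment, the leading terms of Theorem 1 are at most
$$\widetilde O\Big(\sqrt{d_bT}+\sum_k\big(1+\epsilon\sqrt{\bar n_k}\big)\min\Big\{\sqrt{d_fN_k},\frac{N_k}{\sqrt{1+\rho_k}}\Big\}\Big).$$
This removes the factors $\sqrt{d_b}$ and $\sqrt{d_f}$ from (3). In a general environment, the front-end gain remains and the back-end term is that of (3).

The gain is larger for partial logs. Suppose that $\epsilon^2\bar n_k\le1$, that one eigenvalue of $\bar V_k$ is zero, and that the others equal $N_k$. Then (3) charges group $k$ an amount $d_f\sqrt{N_k}$. By (7), its contribution to $\Phi^f$ is $O(\sqrt{N_k})$.

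**Case study 2: ownership of the records matters.** Let $K=1$, and let $M=d_f=d\ge2$ be a power of two. Take $T\ge d^2$, $\epsilon=T^{-1/2}$ and no back end. The features are $0$, the basis vectors $e_i$, and the vectors $y/\sqrt d$ for the rows $y$ of a Hadamard matrix. Consider two allocations of records, both with $\bar V_1=dT^2I$.

- *Every device logs every $e_i$ exactly $T^2$ times.* Then $\Phi^f\le5$, $\Phi^h\le1$ and $B=d$. Hence $R^*=\widetilde O(d)$.
- *Device $i$ logs only $e_i$, exactly $dT^2$ times.* For a row $y$, set $g_i=\frac\epsilon2(y-y_ie_i)$. Then $g\in\Theta_1$ for either choice of $\|\cdot\|_*$, and $\|g_i\|_{V_i}=0$ for all $i$. For every $\pi$, the average of $T\|g_m\|^2_{\Sigma(\pi)}$ over the rows is at most $1/4$, so some row is feasible in (1). Since $\langle g_m,y/\sqrt d\rangle\ge\epsilon\sqrt d/4$, Theorem 2 gives $R^*\ge\sqrt{dT}/96$.

Up to logarithms, the second rate is the rate with no logs at all, although $\rho_1=dT^2$. The $\sqrt d$ amplification of bias here is akin to the one known for misspecified linear bandits [20].

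### D. Computation and Communication Complexity

The expected number of server contacts is
$$O\Big(Jd_f\sum_kM_k^2+J\gamma M^2\Big)=\widetilde O\Big(d_f\sum_kM_k^2+d_bM^2\Big).$$
Up to logarithms, this is at most the bound in the appendix of [1] for the tuning used in (3). An online upload has $O(|\mathcal P|)$ numbers, and a download has $O(|\mathcal P|^2)$. A device performs $O(|\mathcal P|)$ operations per round. The plans require optimization at the server, which is more work than FedLinUCB-DW needs. At most $MJ$ plans are computed.

## V. Conclusion

We determined the minimax regret of the warm-started multiuser model of [1] for every feature set and all device logs, up to logarithms and the additive term $B$. The characterization concerns the worst oblivious schedule with given group counts. It assumes a known $\epsilon$ and logged points chosen without regard to the noise. Unlike (3), our upper bound depends logarithmically on $|\mathcal P|$. Two questions remain open: the exact back-end term under adaptive arrivals, and tightness on every feature set for Euclidean heterogeneity above $T^{-1/2}$. We have not evaluated FedPrice experimentally.

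## References

[1] Z. Wu, Z. Zhang, C. Lin, Z. Xu, and J. Liu, "CANS: Accelerating multiuser collaborative edge inference via cooperative autodidactic NeuroSurgeon," arXiv:2606.09175, 2026.

[2] Y. Kang et al., "Neurosurgeon: Collaborative intelligence between the cloud and mobile edge," ASPLOS, 2017.

[3] L. Zhang, L. Chen, and J. Xu, "Autodidactic Neurosurgeon: Collaborative deep inference for mobile edge intelligence via online learning," WWW, 2021.

[4] J. He, T. Wang, Y. Min, and Q. Gu, "A simple and provably efficient algorithm for asynchronous federated contextual linear bandits," NeurIPS, 2022.

[5] A. Do, T. Nguyen-Tang, and R. Arora, "Multi-agent learning with heterogeneous linear contextual bandits," NeurIPS, 2023.

[6] P. G. Sessa, P. Laforgue, N. Cesa-Bianchi, and A. Krause, "Multitask learning with no regret: From improved confidence bounds to active learning," arXiv:2308.01744.

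[7] W. C. Cheung and L. Lyu, "Online bandits with (biased) offline data: Adaptive learning under distribution mismatch," arXiv:2405.02594.

[8] S. Vijayan, A. Suggala, K. Shanmugam, and S. Pal, "Regret minimization in linear bandits with offline data via extended D-optimal exploration," TMLR, 2026.

[9] K. Chandak, V. Tkachuk, X. Tan, and C. Szepesvári, "Gaussian-width bounds for offline-to-online linear bandits," arXiv:2610.12990.

[10] Y. Zhang, R. Zhu, and Q. Xie, "Contextual online pricing with (biased) offline data," arXiv:2507.02762.

[11] Z. Han, R. Lin, Z. Ding, and J. Zhang, "Direction-aware offline-to-online learning in linear contextual bandits," arXiv:2604.24016.

[12] "Hybrid linear bandits with biased offline data," arXiv:2612.40103.

[13] D. L. Donoho, "Statistical estimation and optimal recovery," Ann. Statist., 1994.

[14] R. Camilleri, J. Katz-Samuels, and K. Jamieson, "High-dimensional experimental design and kernel bandits," arXiv:2105.05806.

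[15] C. Ma and J. Scarlett, "A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits," arXiv:2610.11082.

[16] A. Wagenmaker, J. Katz-Samuels, and K. Jamieson, "Experimental design for regret minimization in linear bandits," arXiv:2011.00576.

[17] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487.

[18] Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro, "Contextual bandits with large action spaces: Made practical," ICML, 2022.

[19] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," JMLR, 2002.

[20] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," ICML, 2020.

[21] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," Canad. J. Math., 1960.

[22] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., 2012.

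[23] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

# Supplementary Material

## Notations

We write $\Delta_m$ for the true gap vector of device $m$. The expectation $\mathbb E_t$ is conditional on everything that precedes the draw of $p_t$, including $m_t$. Besides standard inequalities and the minimax theorem, we use three published results.

- **Kiefer–Wolfowitz [21].** Every finite subset of $\mathbb R^d$ carries a distribution whose second-moment matrix $S$ has the span of the set as its range and satisfies $x^\top S^+x\le d$ on the set.
- **Matrix Chernoff [22].** Suppose independent positive semidefinite $d\times d$ matrices have norm at most $R$ and expected sum $I$. Then their sum is $\succeq I/2$, except with probability $d\,e^{-1/(8R)}$.
- **Self-normalized bound [23].** Let $x_s$ be predictable and $\eta_s$ conditionally 1-sub-Gaussian, and put $S_t=I+\sum_{s\le t}x_sx_s^\top$. Except with probability $e^{-\Lambda}$, we have $\|\sum_{s\le t}\eta_sx_s\|^2_{S_t^{-1}}\le\ln\det S_t+2\Lambda$ for all $t$.

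The Kiefer–Wolfowitz design on $A$ has price zero and gives $\hat\omega_m(z_q;n,\pi)\le2\sqrt{d_f/n}$. Hence (4) is always feasible, with
$$n\le\lceil4d_f/w_j^2\rceil.\tag{8}$$

## Proofs of the Regret Upper Bound

**Lemma 1 (Design with Prior Information).** Let $Q_0\succ0$ and $\varphi(S)=\operatorname{tr}[S(Q_0+S)^{-1}]$. For finitely many vectors $y_p$, let $S(\pi)=n\sum_p\pi(p)y_py_p^\top$. Let $\pi^*$ maximize $\ln\det(Q_0+S(\pi))$. Put $Q=Q_0+S(\pi^*)$ and $\sigma=\max_p\|y_p\|_{Q^{-1}}$. Then $\varphi$ is monotone on positive semidefinite matrices, $\|y_p\|_{Q^{-1}}=\sigma$ on the support of $\pi^*$, and
$$n\sigma^2=\varphi(S(\pi^*))\le\max_\pi\varphi(S(\pi))\le2n\sigma^2 .$$

*Proof.* Monotonicity follows from $\varphi(S)=\operatorname{tr}I-\operatorname{tr}[Q_0(Q_0+S)^{-1}]$. At $\pi^*$, the derivative of the objective in $\pi(p)$ is $n\|y_p\|^2_{Q^{-1}}$. By optimality it is maximal on the support, and averaging over $\pi^*$ gives the equality. Finally, for every $\pi$,
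$$\varphi(S(\pi))\le\varphi(S(\pi)+S(\pi^*))\le\operatorname{tr}[(S(\pi)+S(\pi^*))Q^{-1}]\le2n\sigma^2.\qquad\blacksquare$$

**Lemma 2 (Splitting the Logs).** Let $\kappa=35J\iota$. Except with probability $3JMd_fe^{-\iota}$, the following hold for every level $j<J$, every team, every member $m\in\mathcal G_k$, all $z,\pi$ and all $n,N\ge1$.

(a) $\hat\omega_m(z;n,\pi)\le\sqrt{\kappa+N/n}\ \|z\|_{(I+V_m+N\Sigma(\pi))^{-1}}$.

(b) If the level is pooled and $\epsilon^2M_kd_f\le1$, then $\hat\omega_m(z;n,\pi)\le\sqrt{\kappa+N/n}\ \omega_m(z;N,\pi)$.

*Proof.* Attach vectors $y_\tau\in\mathbb R^d$ with $\|y_\tau\|^2\le2$ to a set of records. Put $\lambda=16J\iota$ and $Y=\lambda I+\sum_\tau y_\tau y_\tau^\top$. The matrices $J\,\mathbf 1\{\tau\in\text{fold }j\}\,Y^{-1/2}y_\tau y_\tau^\top Y^{-1/2}$ have norm at most $1/(8\iota)$. Add to them $\lambda Y^{-1}$, cut into deterministic pieces with the same norm bound. The expected sum is $I$. Except with probability $de^{-\iota}$, matrix Chernoff gives
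$$\sum_\tau y_\tau y_\tau^\top\preceq\lambda I+2J\sum_{\tau\in\text{fold }j}y_\tau y_\tau^\top.\tag{9}$$

For (a), apply (9) to the records of $m$ with $y_\tau=\tilde x_\tau$. Every $g$ that is feasible for $\hat\omega_m$ then satisfies
$$\|g_m\|^2_{I+V_m+N\Sigma(\pi)}\le1+\lambda+2J+N/n\le\kappa+N/n,$$
and Cauchy–Schwarz gives the claim.

For (b), let $W$ be $d_f$ times the Kiefer–Wolfowitz matrix of $\{x^f_p\}$. Then $\|x^f_p\|_{W^+}\le1$ and $\|u\|_W^2\le d_f\|u\|^2_{\mathcal P}$. For a record $\tau$ of device $m'$, define $y_\tau\in\mathbb R^{d_f(M_k+1)}$ as follows. It has $\tilde x_\tau$ in a common block, $(W^+)^{1/2}\tilde x_\tau$ in block $m'$, and zeros elsewhere. For $g\in\Theta_k$, let $\psi$ have $g_m$ in the common block and $W^{1/2}(g_{m'}-g_m)$ in each block $m'$. Then
$$\langle\psi,y_\tau\rangle=\langle g_{m'},\tilde x_\tau\rangle,\qquad \|\psi\|^2\le1+M_kd_f\epsilon^2\le2.$$
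If $g$ is feasible for $\hat\omega_m$, then (9) gives
$$\sum_{m'}\|g_{m'}\|^2_{V_{m'}}+N\|g_m\|^2_{\Sigma(\pi)}\le2\lambda+2J+N/n\le\kappa+N/n .$$
So $g/\sqrt{\kappa+N/n}$ is feasible for $\omega_m(z;N,\pi)$.

At each level, the dimensions in all these applications sum to at most $3Md_f$. A union bound finishes the proof. ∎

**Lemma 3 (Estimator Weights).** Suppose $\hat\omega_m(z;n,\pi)\le w$, and let $m(\tau)$ be the owner of record $\tau$. There are weights $a$ on the team's records in the current fold, and a function $h$ on $\mathcal P$, such that
$$\|a\|\le w,\qquad \langle\pi,h^2\rangle\le nw^2,\qquad h(p)^2\le nw^2\|x^f_p\|^2_{\Sigma(\pi)^+},$$
and, for all $g\in\Theta_k$,
$$\Big|\langle g_m,z\rangle-\sum_\tau a_\tau\langle g_{m(\tau)},\tilde x_\tau\rangle-\sum_p\pi(p)h(p)\langle g_m,x^f_p\rangle\Big|\le w.$$

*Proof.* Let $Lg=\big((\langle g_{m(\tau)},\tilde x_\tau\rangle)_\tau,\ \sqrt n\,\Sigma(\pi)^{1/2}g_m\big)$. For $g\in\Theta_k$, the tuple $g/(1+\|Lg\|)$ is feasible for $\hat\omega_m$. Hence
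$$\max_{g\in\Theta_k}\ \min_{\|v\|\le w}\big[\langle g_m,z\rangle-\langle v,Lg\rangle\big]\le w .$$
By the minimax theorem, a single $v=(a,a')$ with $\|v\|\le w$ works for all $g$. Symmetry of $\Theta_k$ gives the bound on the absolute value. Set $h(p)=\sqrt n\,\langle a',(\Sigma(\pi)^+)^{1/2}x^f_p\rangle$. Then $\sum_p\pi(p)h(p)x^f_p=\sqrt n\,\Sigma(\pi)^{1/2}a'$, and the two bounds on $h$ follow from $\|a'\|\le w$. ∎

**Lemma 4 (Front-End Confidence).** At a given level, a team $H$ plays at most $2n$ front-end rounds up to freezing, and at most $2n+|H|$ in total. Except with probability $6MTe^{-\iota}$, every frozen estimate satisfies
$$|\widehat F(q)-\langle\theta^f_m,z_q\rangle|\le3\mu_j/16\qquad\text{for all }m\in H,\ q\in A.$$

*Proof.* Write $w=w_j$ and $\alpha=|H|^{-2}$. Every round has load at least $1/n$. So a job has fewer than $\alpha n+1$ rounds, and an unfinished job has fewer than $\alpha n$. At most $n-1$ rounds were uploaded before the upload that causes freezing. Just before that upload, at most $|H|$ jobs of this team and level are outstanding, and none is issued afterwards. This gives both counts.

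Fix $q$ and write $X_t=X_t(q)$. The second moment of $\ell^f_t$ given $p_t$ is at most 2, so $\mathbb E_tX_t^2\le2\Lambda/n$. We bound four sources of error.

*Bias.* Lemma 3, applied to the true parameters, bounds the bias without clipping by $w$. Clipping a variable $Z$ at $\pm b$ changes its mean by at most $\mathbb EZ^2/b$. With $b=nw/\sqrt\Lambda$, this adds at most $2w\sqrt\Lambda$.

*Offline noise.* Only this team reads the fold-$j$ latencies of its members, and it reads them after its plan is fixed. By Assumption 1, the plan is independent of their noise. Thus $|\langle a_{m,q},\tilde\eta\rangle|\le w\sqrt{2\Lambda}$, except with probability $2e^{-\Lambda}$ for each $m$.

*All rounds up to freezing.* We have $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\exp\sum_t[\pm(X_t-\mathbb E_tX_t)-\mathbb E_tX_t^2]$ is a supermartingale, where the sum runs over the team's front-end rounds at this level. By Ville's inequality, except with probability $2e^{-\Lambda}$, at the time of freezing
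$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le2n\cdot\frac{2\Lambda}n+\Lambda=5\Lambda .$$

*Unfinished jobs.* For all real $x$, we have $e^{x-x^2}\le1+x+x^2$. For $x\ge-1/2$ this follows from $\ln(1+x)\ge x-x^2$. For $x<-1/2$, the left side is below $1/2$ and the right side is at least $3/4$. Therefore, along the rounds of one job,
$$\exp\sum_t\big[s(X_t-\mathbb E_tX_t)-s^2(X_t^2+\mathbb E_tX_t^2)\big]$$
is a supermartingale for every real $s$. While the job is unfinished, $\sum X_t^2\le\alpha\Lambda$ and $\sum\mathbb E_tX_t^2\le2\alpha\Lambda$. Take $s=\pm|H|$. Except with probability $2e^{-\Lambda}$, the centered sum of the job stays within $4\Lambda/|H|$ for as long as the job is unfinished.

Subtracting the unfinished jobs from the sum over all rounds gives $|\sum_{t\in U}(X_t-\mathbb E_tX_t)|\le9\Lambda$. Since $|U|\ge n$,
$$\Big|\widehat F(q)-\frac1{|U|}\sum_{t\in U}\langle\theta^f_{m_t},z_q\rangle\Big|\le w\big(1+2\sqrt\Lambda+\sqrt{2\Lambda}+9\sqrt\Lambda\big)\le14w\sqrt\Lambda=\frac{\mu_j}{16}.$$
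At a solo level, the average equals $\langle\theta^f_m,z_q\rangle$. At a pooled level, it differs from that value by at most $2\epsilon\le\mu_j/8$.

For the union bound, index jobs by their first round. The total failure probability is at most $(4MJ+2T)|\mathcal P|e^{-\Lambda}\le6MTe^{-\iota}$. ∎

**Lemma 5 (Back-End Jobs and Confidence).** Level $j$ has at most $9\gamma M^2$ back-end jobs, with at most $3\gamma(M+3/v_j^2)$ rounds in total. Except with probability $3MTe^{-\iota}$, every execution of step 5 satisfies
$$|\langle\Sigma_j^{-1}b_j-\theta^b,x^b_q\rangle|\le\mu_j/16\qquad\text{for all }q\in A.$$

*Proof.* If the back end is absent, there is nothing to prove. Otherwise $\gamma\ge1$. Let $\Sigma_j^{\rm all}$ be $\Sigma_j$ with the played rounds of unfinished level-$j$ back-end jobs added. The eigenvalues $s$ of $\Sigma_j^{\rm all}-I$ lie in $[0,T]$, where $\ln(1+s)\le(1+\ln(1+T))\,s/(1+s)$. By the monotonicity in Lemma 1, $\ln\det\Sigma_j^{\rm all}\le\gamma$.

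*Counting.* An epoch is a period in which $\lfloor\log_2\det\Sigma_j\rfloor$ is constant. There are at most $3\gamma$ epochs. Within an epoch, $\Sigma_j$ grows by a factor of at most 2 in the semidefinite order.

Consider the jobs issued in an epoch whose upload leaves $\Sigma_j$ in that epoch. If such a job has length $b$ and value $u$ at issue, its upload multiplies the determinant by at least $1+bu/2$. Hence $\sum bu\le2$ over these jobs. Since $bu\ge M^{-2}$ and $u>v_j^2$, there are at most $2M^2$ of them, with at most $2/v_j^2$ rounds. Each device receives at most one other level-$j$ back-end job in the epoch, of length at most $1+1/(M^2v_j^2)$. Both counts follow.

*Oblivious environments.* Condition on the logs and the algorithm's random seeds. Call a round *visible* if it belongs to a job of level below $j$ or to a front-end job of level $j$.

The vector $b_j$ is read only when a team leaves level $j$. The decision to leave does not use $b_j$, and the team's members receive only jobs of higher levels afterwards. Jobs of higher levels do not affect levels up to $j$. By induction on time, the issue, progress and upload of all jobs of level at most $j$ are determined by the noise of the visible rounds so far. The same holds for the times at which teams leave level $j$.

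Conditionally on the visible noise, the level-$j$ back-end design is therefore fixed, and its noise variables keep their independent laws. For a given team and point $q$, the ridge error is then at most $(1+\sqrt{2\Lambda})\|x^b_q\|_{\Sigma_j^{-1}}\le\beta v_j$, except with probability $2e^{-\Lambda}$. Take a union bound over at most $MJ|\mathcal P|$ cases.

*General environments.* An unfinished job has played at most $b-1$ rounds, and $(b-1)u<M^{-2}$. It therefore adds at most $M^{-2}\Sigma_j$ to $\Sigma_j^{\rm all}$, so $\Sigma_j^{\rm all}\preceq2\Sigma_j$.

By the maximal sub-Gaussian inequality, the first $b-1$ partial sums of a job's noise are at most $\sqrt{2(b-1)\Lambda}$ in absolute value, except with probability $2e^{-\Lambda}$. For an unfinished job, the vector $\sum\eta^b_tx^b_{p_t}$ then has $\Sigma_j^{-1}$-norm at most $\sqrt{2\Lambda}/M$. Apply the self-normalized bound to all level-$j$ back-end rounds, and subtract at most $M$ unfinished jobs. This gives
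$$\|\Sigma_j^{-1}b_j-\theta^b\|_{\Sigma_j}\le1+\sqrt{2(\gamma+2\Lambda)}+\sqrt{2\Lambda}\le\beta .$$
Step 4 and Cauchy–Schwarz now give the claim. The failure probability is at most $(J+2T)e^{-\Lambda}$. ∎

**Lemma 6 (Per-Round Regret).** On the events of Lemmas 4 and 5, the following hold for every member $m$ of a team at level $j$.

(a) The set $A$ contains every optimal point of $m$, and $\Delta_m\le4\mu_j$ on $A$.

(b) If $\langle\pi,\Delta_m\rangle\le\mu_j$, then $\langle\pi,c\rangle\le2\mu_j$.

(c) If $\langle\pi,c\rangle\le2\mu_j$, then $\langle\pi,\Delta_m\rangle\le12\mu_j$.

*Proof.* Part (a) holds at level 0 because all gaps are at most 4. In step 5, $\hat f$ is within $\mu_j/4$ of $f^\theta_m-\langle\theta^f_m,x^f_{q^\circ}\rangle$ on $A$. So a removed point has gap above $\mu_j/2$, and a surviving point has gap at most $3\mu_j/2\le4\mu_{j+1}$. This proves (a) by induction. It also shows that $c(p)/2\le\Delta_m(p)\le4c(p)$ for $p\notin A$. Since $c=0$ on $A$, parts (b) and (c) follow. ∎

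**Proof of Theorem 1.** Each round has regret in $[0,4]$. The inequality $e^x\le1+2x$ on $[0,1]$ shows that, except with probability $e^{-\iota}$, the regret of the front-end rounds is at most $4\iota$ plus twice the sum of its conditional means. This event and those of Lemmas 2, 4 and 5 hold together with probability at least $1-13MTd_fe^{-\iota}=1-\delta$. By Lemma 6, it now suffices to charge $O(\mu_j)$ for each round of a level-$j$ job. The rounds at level $J$ cost at most 4 in total.

*Back-end rounds.* Suppose the back end is present. The levels with $\mu_j\le\beta\sqrt{\gamma/T}$ cost $O(\beta\sqrt{\gamma T})$. By Lemma 5, the other levels cost at most
$$C\sum_j\gamma\big(M\mu_j+\beta^2/\mu_j\big)\lesssim\gamma M+\beta\sqrt{\gamma T}.$$
The last term is $O(\iota\sqrt\Lambda\,\Phi^b)$ for the oblivious choice of $\beta$, and $O(\iota\sqrt\Lambda\,D^b(T)\sqrt T)$ for the general choice.

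*A summation bound.* Consider a set of levels of a team $H$ that is active in $N\ge1$ rounds overall. Suppose that a number $\varrho$ has the following property.

> At each of these levels with $w_j\ge17\varrho\sqrt{2\kappa}$, every member has a design $\pi$ of price at most $2\mu_j$ such that $\max_{q\in A}\hat\omega_m(z_q;n,\pi)\le17\varrho\sqrt{\kappa+N/n}$ for all $n\ge1$.

At such a level, (4) holds with some $n\le1+578N\varrho^2/w_j^2$. By Lemma 4 and a geometric sum, these levels cost $O(|H|+\sqrt\Lambda N\varrho)$. The remaining levels have $\mu_j\lesssim\sqrt{\kappa\Lambda}\,\varrho$ and at most $N$ rounds. Since $\kappa\lesssim\iota^2$, the front-end rounds at all these levels cost
$$O\big(|H|+\iota\sqrt\Lambda\,N\varrho\big).\tag{10}$$

*Pooled levels with $\epsilon^2M_kd_f\le1$.* Let $\mathcal S=\{2^{-i}:0\le i\le J\}$ and
$$\varrho_k=\frac1T+\max_{s\in\mathcal S}\ \max_{m\in\mathcal G_k}r_m(N_k,s\Delta_m).$$
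We check the property for $\varrho_k$. If $w_j\ge17\varrho_k\sqrt{2\kappa}$, then $2^{-J}\le\varrho_k/\mu_j\le1$. Choose $s\in\mathcal S$ with $\varrho_k/\mu_j\le s\le2\varrho_k/\mu_j$. Each member $m$ has a design $\pi$ for which both terms of (2), at the gap vector $s\Delta_m$, are at most $\varrho_k$.

The first term gives $\langle\pi,\Delta_m\rangle\le\mu_j$, so $\pi$ meets the price constraint by Lemma 6(b). The second term and Lemma 6(a) give
$$\omega_m(z_q;N_k,\pi)\le\varrho_k+8s\mu_j\le17\varrho_k\qquad\text{for }q\in A.$$
Lemma 2(b) now yields the property.

For $s\in\mathcal S$, the parameter $s\theta$ lies in $\Theta$ and has gaps $s\Delta_m$. Bounding the maximum over $s$ by a sum gives $\sum_kN_k\varrho_k\le1+(J+1)\Phi^f$. By (10), the total cost is $O(M+\iota^2\sqrt\Lambda(1+\Phi^f))$.

*Pooled levels with $\epsilon^2M_kd_f>1$.* Pooled levels have $\mu_j\ge16\epsilon$. By (8) and Lemma 4, group $k$ pays
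$$O(M_k+\Lambda d_f/\epsilon)=O\big(M_k+\Lambda d_f^{3/2}\sqrt{M_k}\big).$$

*Solo levels.* Fix a device with $T_m\ge1$. Apply Lemma 1 to the front-end features of $A$, with $Q_0=I+V_m$ and $n=T_m$. The resulting design has price zero, and $\sigma\le\varrho:=\sqrt{D^f(V_m,T_m)/T_m}$. Since $\|z_q\|_{Q^{-1}}\le2\sigma$, Lemma 2(a) yields the property. By (10), the cost is $O\big(1+\iota\sqrt{\Lambda T_mD^f(V_m,T_m)}\big)$. It is also $O(\epsilon T_m)$, because solo levels have $\mu_j<16\epsilon$. The sum over devices is $O(M+\iota\sqrt\Lambda\,\Phi^h)$.

Adding these contributions proves the theorem. ∎

## Proofs of the Regret Lower Bound

**Lemma 7 (Three-Point Bound).** Fix a schedule and a set $S$ of $n$ rounds. Let the parameter be $(\theta+\zeta g)/2$. Here $\theta$ is fixed, $\zeta$ is uniform on $\{-1,0,1\}$, and $g$ is drawn independently from a finitely supported law $\nu$. Suppose that:

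- all devices active in $S$ have the same $f=f^\theta_m$, with gap vector $\Delta$, and the same $G=f^g_m$;
- $g$ affects only one of the two feedback channels, and no online feedback outside $S$.

Put $\mathcal I(g,\pi)=\sum_m\|g^f_m\|^2_{V_m}+n\langle\pi,G^2\rangle$. Suppose that, for some $r\ge0$,

(i) $\max_{p,q}[G(p)-G(q)-\Delta(p)-\Delta(q)]\ge r$ for every $g$ in the support of $\nu$, and

(ii) $\mathbb E_\nu\,\mathcal I(g,\pi)\le1$ whenever $\langle\pi,\Delta\rangle\le r$.

Then every learner has Bayes regret at least $nr/12$ in the rounds of $S$.

*Proof.* Let $\mathbb P_0$ and $\mathbb P_{\pm,g}$ be the laws of all observations. Let $\pi$ be the expected empirical distribution of the points played in $S$ under $\mathbb P_0$. If $\langle\pi,\Delta\rangle>r$, the case $\zeta=0$ alone contributes at least $nr/6$.

Otherwise, (ii) applies. The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_{\pm,g})=\mathcal I(g,\pi)/8$. By the inequalities of Pinsker and Jensen, $\mathbb E_\nu\mathrm{TV}(\mathbb P_0,\mathbb P_{\pm,g})\le1/4$. Hence $\mathbb E_\nu\mathrm{TV}(\mathbb P_{+,g},\mathbb P_{-,g})\le1/2$.

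Take $p,q$ from (i). For any point $p'$, its gaps under $\zeta=1$ and $\zeta=-1$ sum to at least
$$\tfrac12\big[2f(p')-(f+G)(q)-(f-G)(p)\big]\ge r/2 .$$
On every trajectory, the two regrets are therefore nonnegative and sum to at least $nr/2$. Their expectations under $\mathbb P_{+,g}$ and $\mathbb P_{-,g}$ sum to at least $(nr/2)(1-\mathrm{TV}(\mathbb P_{+,g},\mathbb P_{-,g}))$. Averaging over $g$ and $\zeta$ gives $nr/12$. ∎

**Lemma 8 (An Explicit Prior).** In Lemma 1, take $Q_0=I+V$, and suppose that $D=\max_\pi\varphi(S(\pi))>0$. Draw $p\sim\pi^*$ and set $u=Q^{-1}y_p/(\sqrt2\sigma)$. Then
$$\|u\|^2+\|u\|_V^2\le\tfrac12,\qquad \max_q\,n\,\mathbb E\langle u,y_q\rangle^2\le\tfrac12,\qquad \langle u,y_p\rangle=\max_q|\langle u,y_q\rangle|=\frac\sigma{\sqrt2}\ge\frac12\sqrt{\frac Dn}.$$

*Proof.* The first claim follows from $\|u\|_Q^2=1/2$. For the second, $S(\pi^*)\preceq Q$ gives
$$n\,\mathbb E\langle u,y_q\rangle^2=\frac{y_q^\top Q^{-1}S(\pi^*)Q^{-1}y_q}{2\sigma^2}\le\frac12 .$$
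The third follows from Cauchy–Schwarz and $D\le2n\sigma^2$. ∎

**Proof of Theorem 2.** Terms equal to zero need no proof, and we omit them.

*The term $\Phi^b$.* Take any schedule, and let $S$ contain all rounds. Take $\theta=0$. Let $g$ have zero front-end components and back-end component $u$, given by Lemma 8 with $V=0$ and $n=T$. Some point has $x^b_q=0$, so Lemma 7 applies with $r=\frac12\sqrt{D^b(T)/T}$. It gives $\Phi^b/24$.

*The term $\Phi^f$.* Fix $\theta\in\Theta$. In each group, choose a device $m$ that maximizes $r_m(N_k,\Delta^\theta_m)$, and give it all $N_k$ rounds of the group. Write $\Delta=\Delta^\theta_m$ and $r=r_m(N_k,\Delta)/2$. Regard $g\in\Theta_k$ as a full parameter whose other components are zero.

Let $\mathcal Q$ be the compact set of those $g\in\Theta_k$ that satisfy (i). Let $\Pi=\{\pi:\langle\pi,\Delta\rangle\le r\}$. By (1) and (2), every $\pi\in\Pi$ has some $g\in\mathcal Q$ with $\mathcal I(g,\pi)\le1$.

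We can write $\mathcal I(g,\pi)=\langle\pi,\chi(g)\rangle$ for a continuous map $\chi:\mathcal Q\to\mathbb R^{\mathcal P}$. Apply the minimax theorem to $\Pi$ and the convex hull of $\chi(\mathcal Q)$. This gives a finitely supported law $\nu_k$ on $\mathcal Q$ that satisfies (ii).

Now draw the pairs $(\zeta_k,g^k)$ independently across groups, and use the parameter $(\theta+\sum_k\zeta_kg^k)/2$. It lies in $\Theta$ by convexity and symmetry. Conditionally on the draws of the other groups, Lemma 7 applies to the rounds of group $k$. Summing over $k$ gives
$$R^*\ge\frac1{24}\sum_kN_k\max_{m\in\mathcal G_k}r_m(N_k,\Delta^\theta_m).$$
Take the supremum over $\theta$.

*The term $\Phi^h$.* Fix any schedule. For each device, draw $u_m$ from Lemma 8 with $V=V_m$ and $n=T_m$, and multiply it by $\min\{1,\sqrt2\epsilon/\sigma\}$. Then $\|u_m\|_{\mathcal P}\le\epsilon$. Set $\theta^b=0$ and $\theta^f_m=\zeta_mu_m/2$, independently across devices. This parameter lies in $\Theta$ for the latency seminorm. Some point has $x^f_q=0$. So, conditionally on the draws of the other devices, Lemma 7 applies to device $m$ with
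$$r=\min\Big\{\epsilon,\ \tfrac12\sqrt{D^f(V_m,T_m)/T_m}\Big\}.$$
Summing over devices gives at least $\Phi^h/24$.

These three bounds give the left side of (6) for the latency seminorm. In the stated Euclidean range, $\Phi^h\le\epsilon T\le\sqrt2\,\Phi^b$, so the first two bounds suffice. The right side of (6) is Theorem 1 with $\delta=1/T$. ∎

## Proof of the Closed-Form Bounds

**Proof of Proposition 1.** *Lower bound.* Take $u$ from Lemma 8 with $V=\bar V_k$, and set $g_{m'}=u$ for all $m'\in\mathcal G_k$. For every $\pi$, the left side of the constraint in (1) has mean at most 1, so some realization is feasible. Comparing the point $p$ of that realization with a point that has $x^f_q=0$ gives the bound.

*Upper bound.* A tuple $g$ that is feasible in (1) satisfies
$$\|g_m\|^2_{\bar V_k}\le2\sum_{m'}\|g_{m'}\|^2_{V_{m'}}+2\sum_{m'}\|g_m-g_{m'}\|^2_{V_{m'}}\le2(1+\epsilon^2\bar n_k).$$
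Put $V=V_m+\bar V_k/(1+\epsilon^2\bar n_k)$. Then $\|g_m\|^2_{I+V+n\Sigma(\pi)}\le4$, and hence $\omega_m(z;n,\pi)\le2\|z\|_{(I+V+n\Sigma(\pi))^{-1}}$.

Let $r=2\sqrt{D^f(V,n)/n}$. If $r=0$, all front-end features vanish and the claim is trivial. Otherwise, apply Lemma 1 with $Q_0=I+V$ to the vectors $y_p=x^f_p/(1+\Delta(p)/r)$. Let $\pi$ put mass $\pi^*(p)/(1+\Delta(p)/r)^2$ on each $p$, and the remaining mass on a point of gap zero.

Then $\langle\pi,\Delta\rangle\le r/4$ and $n\Sigma(\pi)\succeq S(\pi^*)$. By monotonicity, $n\sigma^2\le D^f(V,n)$, so $\sigma\le r/2$. Therefore
$$\|x^f_p\|_{(I+V+n\Sigma(\pi))^{-1}}\le\frac{r+\Delta(p)}2 .$$
The second term of (2) is thus at most $2r$, and $r_m(n,\Delta)\le9r/4$.

*Properties of $D^f$.* Monotonicity in $V$ is immediate. The scaling bound follows from $I+V/s+S\succeq(I+V+S)/s$. For (7), put $Y=(I+V)^{-1/2}n\Sigma(\pi)(I+V)^{-1/2}$. The trace in the definition of $D^f$ is that of $Y(I+Y)^{-1}$, and this matrix is dominated by both $I$ and $Y$. In the eigenbasis of $V$, bound its first $i$ diagonal entries by 1 and the others by those of $Y$. The latter sum to at most $n/(1+\lambda_{i+1})$. ∎

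## Proof of the Communication Complexity

Fix a team and a level. By Lemma 3 and $\sum_p\pi(p)\|x^f_p\|^2_{\Sigma(\pi)^+}\le d_f$, a front-end round has conditional expected load at most $(1+2d_f)/n$. At most $2n$ such rounds occur up to freezing, so their expected total load is at most $6d_f$.

Each job uploaded by that time has load at least $|H|^{-2}$, and there are at most $|H|$ other jobs. The expected number of front-end jobs is therefore at most $7d_f|H|^2$. Summing over teams and levels gives $7Jd_f\sum_kM_k^2$.

Lemma 5 bounds the number of back-end jobs by $9J\gamma M^2$. Apart from the $M$ initial contacts, every contact finishes one job. This proves the bound in Section IV-D. ∎
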